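# Pointwise corrections to the Marčenko–Pastur law and oscillating correlations of one-cut β-ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider β-ensembles with any fixed $\beta>0$ and a regular analytic potential whose equilibrium measure fills one interval with two soft edges. We obtain a pointwise expansion of the mean density in the bulk, and of all correlation functions at macroscopically separated bulk points. Besides the known power series in $1/N$, the density contains oscillating harmonics of size $N^{-2k^2/\beta}$, $k=1,2,\dots$, whose leading amplitudes and phases we find in closed form. For the β-Wishart ensemble with aspect ratio in $(0,1)$, the smoothed corrections to the Marčenko–Pastur law therefore hold pointwise through order $N^{-m}$ if and only if $m<2/\beta$. The proof rests on a recursion between consecutive harmonics, which comes from the characteristic polynomial.

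## 1. Introduction

The eigenvalues of a large $N\times N$ Wishart matrix built from $M$ samples follow the Marčenko–Pastur law [18]. The same is true of the β-Wishart ensemble for every Dyson index $\beta>0$. At finite size, the mean density $\rho_N$ differs from its limit $\rho_0$ by corrections of two kinds.

1. *Smooth corrections.* After integration against a fixed smooth function, $\rho_N$ has an expansion $\sum_jN^{-j}\rho_j$. For one-cut potentials the first correction is due to Johansson [16] and the full series to Borot and Guionnet [4]. Allez, Bouchaud, Majumdar and Vivo [1] derived the first Wishart correction for all β from an eigenvalue diffusion, and studied the second for $\beta=1,2$. They stress that their formulas concern a smoothed density. Further coefficients are computed in [12].

2. *Oscillating corrections.* The true density also oscillates on the scale of the level spacing. These oscillations are invisible at every order of the smoothed expansion, yet they can be larger than its first correction. They were computed for the classical weights at $\beta=1,2,4$ [14, 11], and for more general potentials at $\beta=2$ [10]. Desrosiers and Forrester [8] treated even integers β, for the Gaussian weight and for the Laguerre weight with $M-N$ fixed. Their method writes the density as a β-fold integral, so it does not apply to other β.

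Haldane's harmonic fluid theory [15], and its version for trapped gases [5], predict the form of the oscillations for all β. Recent rigorous work at general β gives Fisher–Hartwig asymptotics for the circular ensemble [6] and counting statistics for the sine and Airy processes [19]. To our knowledge, the oscillating terms of $\rho_N$ have not been established for general β, even for the Gaussian weight.

In this paper we obtain them for every fixed $\beta>0$ and every regular analytic one-cut potential. If the support is $[a,b]$, the result for the density in the bulk reads

$$
\rho_N(x)\approx\sum_{j\ge0}\frac{\rho_j(x)}{N^j}+2\rho_0(x)\sum_{k\ge1}\frac{(-1)^kc_k}{(N\Lambda(x))^{2k^2/\beta}}\cos\big(2\pi k[NF_0(x)+F_1(x)]\big).\tag{1.1}
$$

Here $F_0$ and $F_1$ are the distribution functions of $\rho_0$ and $\rho_1$, and

$$
\Lambda(x)=8\pi\rho_0(x)\frac{(x-a)(b-x)}{b-a},\qquad c_k=\prod_{j=1}^k\frac{\Gamma(1+2j/\beta)}{\Gamma(1-2(j-1)/\beta)}.\tag{1.2}
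$$

Theorem 1 gives the precise meaning of (1.1) and extends it to correlation functions at separated points. For the Gaussian weight and even β, it reduces to the formula of [8].

The argument has two steps.

1. For the Gaussian weight, we insert a characteristic polynomial $p(z)$ into the average that defines the density at $x$. The result solves an exact differential equation, of a type that goes back to Davis [7] (see also [13]). We integrate it from $z=x$ to infinity, once through each half-plane. Comparing the two answers relates every frequency of the density to the frequency one harmonic below. The idea is close in spirit to the resummation of Berry and Keating [3] and to Teschner's shift relations [22].

2. We deform the potential along the transport of equilibrium measures, as in [20, 2], and follow each harmonic with the loop equations.

Section 2 contains the definitions, the main theorem and the loop equations. Section 3 treats the Gaussian weight, and Section 4 completes the proof for general potentials. Section 5 returns to the Marčenko–Pastur law, and Section 6 concludes. Two estimates are proved in the appendices.

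## 2. One-cut β-ensembles

### 2.1 The model and its correlation functions

Throughout, $\beta>0$ is fixed and $\gamma=2/\beta$. The eigenvalues have joint density proportional to

$$
\prod_{i<j}|\lambda_i-\lambda_j|^\beta\exp\Big(-\frac{\beta N}{2}\sum_{i=1}^NV(\lambda_i)\Big),\tag{2.1}
$$

where $V:\mathbb R\to(-\infty,\infty]$. An affine change of variable brings the limiting support to $[-2,2]$. We assume that there are $\varepsilon_0,C_0>0$ such that, with $I=[-2-\varepsilon_0,2+\varepsilon_0]$:

- **(H1)** $V$ and a function $S$ are holomorphic and bounded by $C_0$ in the complex $\varepsilon_0$-neighbourhood of $I$, and $S\ge1/C_0$ on $I$.
- **(H2)** $\rho_0(x)=S(x)\sqrt{4-x^2}/2\pi$ is a probability density on $[-2,2]$, and $V'(x)=2\,\mathrm{p.v.}\!\int\rho_0(y)\,dy/(x-y)$ on $(-2,2)$.
- **(H3)** All eigenvalues lie in $I$ with probability at least $1-C_0e^{-N/C_0}$.

These are the usual regular one-cut assumptions. For a fixed confining potential, (H3) holds when the effective potential exceeds its minimum everywhere off the support [4, Proposition 2.1]. We allow $V$ to depend on $N$, provided $\varepsilon_0$ and $C_0$ do not.

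Write $f[x,y]=(f(x)-f(y))/(x-y)$. For $x=2\cos\vartheta$ and $x'=2\cos\vartheta'$ with $\vartheta,\vartheta'\in(0,\pi)$, set

$$
\psi(x)=\arcsin\frac x2,\qquad d(x,x')=\left|\frac{\sin\frac{\vartheta-\vartheta'}2}{\sin\frac{\vartheta+\vartheta'}2}\right|,\qquad \ell_x(f)=\frac{\sqrt{4-x^2}}{2\pi^2}\int_{-2}^2\frac{f[x,y]\,dy}{\sqrt{4-y^2}},
$$

$$
F_0(x)=\int_{-2}^x\rho_0,\qquad F_1(x)=(\gamma-1)\Big(\ell_x(\log S)-\frac{\psi(x)}{2\pi}\Big),\qquad\Lambda(x)=2\pi\rho_0(x)(4-x^2).
$$

Let $\hat\rho=N^{-1}\sum_i\delta_{\lambda_i}$ and

$$
R_N(x_1,\dots,x_n)=\mathbb E\big[\hat\rho(x_1)\cdots\hat\rho(x_n)\big].
$$

At distinct bulk points this is a continuous function, equal to $N^{-n}$ times the $n$-point correlation function. For $n=1$ it is $\rho_N$. As a distribution it has an expansion $\sum_jN^{-j}\bar R_j$, recalled in Section 2.2. Finally, for $k\in\mathbb R^n$ put

$$
\mathcal A_k(x)=\prod_{j=1}^n\Lambda(x_j)^{-\gamma k_j^2}e^{2\pi ik_jF_1(x_j)}\prod_{i<j}d(x_i,x_j)^{2\gamma k_ik_j}.
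$$

**Theorem 1.** *Fix $\beta>0$ and disjoint compact intervals $J_1,\dots,J_n\subset(-2,2)$, and assume (H1)–(H3). There are smooth functions $a_{k,N}$, $k\in\mathbb Z^n$, such that for every integer $K\ge0$, uniformly on $J=J_1\times\dots\times J_n$,*

$$
\boxed{\ \frac{R_N(x)}{\prod_j\rho_0(x_j)}=\sum_{|k|^2\le K}\frac{a_{k,N}(x)}{N^{\gamma|k|^2}}\,e^{2\pi iN\sum_jk_jF_0(x_j)}+O\big(N^{-\gamma(K+1)}\big).\ }\tag{2.2}
$$

*The $\bar R_j$ are smooth on $J$. In every norm $C^r(J)$, for each fixed $k$, $m\ge0$ and $\varepsilon>0$,*

$$
a_{0,N}\prod_j\rho_0(x_j)=\sum_{j=0}^mN^{-j}\bar R_j+O(N^{-m-1}),\tag{2.3}
$$

$$
a_{k,N}=A_k+O(N^{-1+\varepsilon}),\qquad A_k:=\mathcal A_k\prod_{j=1}^n(-1)^{k_j}c_{|k_j|}.\tag{2.4}
$$

*Here $|k|^2=\sum_j k_j^2$, and $c_k$ is given by (1.2), with $c_0=1$.*

### 2.2 Loop equations and smoothed corrections

For $0\le s\le1$, let $\mathbb P_s$ be the ensemble restricted to $I^N$ with potential $V_s=(1-s)x^2/2+sV$. It satisfies (H1)–(H2) with $S_s=1-s+sS$. We drop the index $s$ when no confusion can arise. Put $L(f)=\sum_if(\lambda_i)-N\int f\rho_0$.

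We use two standard estimates:

$$
\mathbb P_s\big(\max_i|\lambda_i|>2+\tfrac{\varepsilon_0}2\big)\le Ce^{-cN},\qquad
\mathbb P_s\Big(\sup_{|f'|\le1}|L(f)|>Nt\Big)\le e^{-cN^2t^2+CN\log N}.\tag{2.5}
$$

The first follows from [4, Proposition 2.1]. That result allows potentials that converge uniformly as $N\to\infty$, so Montel's theorem makes it uniform in $s$ and $V$. The second is the concentration inequality of [17]. On a compact interval its proof needs only a Lipschitz bound on $V$ and an upper bound on $\rho_0$, so it is uniform too. In total variation, $\mathbb P_1$ is exponentially close to (2.1), and $\mathbb P_0$ to the Gaussian ensemble on $\mathbb R$.

One has $\ell_x(2\cos m\vartheta)=\pi^{-1}\sin m\vartheta$. Hence $f\mapsto\ell(f)$ inverts the transform $u\mapsto2\,\mathrm{p.v.}\!\int u(y)\,dy/(x-y)$, modulo constants. To a smooth $f$ on $I$ we attach

$$
h(x)=\frac1{\pi S(x)}\int_{-2}^2\frac{f[x,y]\,dy}{\sqrt{4-y^2}},\qquad\text{so that }\ h\rho_0=\ell(f)\text{ on }[-2,2].\tag{2.6}
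$$

By (H2), $V'h-2\int h[\cdot,y]\rho_0(y)\,dy-f$ is constant on $[-2,2]$. It is then constant on $I$, by analyticity for polynomial $f$ and by approximation in general.

Integrate by parts along $\partial_h=\sum_ih(\lambda_i)\partial_{\lambda_i}$, after cutting $h$ off near $\partial I$. For the observables $G$ used below, which are polynomially bounded together with their first derivatives, we get

$$
\mathbb E[L(f)G]=\mathfrak m(f)\,\mathbb E G+\frac\gamma N\,\mathbb E[\partial_hG]+\frac1N\,\mathbb E[Q_hG]+O(e^{-cN}),\tag{2.7}
$$

where

$$
Q_h=(\gamma-1)L(h')+(L\otimes L)(h[\cdot,\cdot]),\qquad\mathfrak m(f)=(\gamma-1)\int h'\rho_0=-\int_{-2}^2F_1f'.
$$

For the last equality, write $\int h'\rho_0=-\int\ell(f)(\log\rho_0)'$. Then use

$$
\int\ell(f)f_1'=\int\ell(f_1)f',\qquad\int\frac{x\,\ell_x(f)}{4-x^2}\,dx=\frac1{2\pi}\int\psi f',
$$

both of which are checked on the functions $\cos m\vartheta$.

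We always treat a smooth kernel such as $h[\cdot,\cdot]$ as a rapidly convergent sum of products, by Fourier series. By (2.5), every $L^p$ norm of $Q_h$ is $O(N\log N)$. Taking $G=L(f)^{2p-1}$ in (2.7) and using Hölder's inequality gives, for some fixed $r$,

$$
\|L(f)\|_{L^{2p}}\le C_p\log N\,\|f\|_{C^r}.\tag{2.8}
$$

Next, $N^{-1}\partial_hL(f_1)=\int\ell(f)f_1'+N^{-1}L(hf_1')$. So (2.7) expresses each moment of $L$ through lower moments, plus $1/N$ times other moments. By (2.8) and iteration, every moment has an expansion to any order $m$, with remainder $O(N^{-m-1+\varepsilon})$ times finitely many derivative norms of the test functions. At leading order, $L$ is Gaussian with mean $\mathfrak m(f)$ and covariance $\gamma\int\ell(f)f_1'$. Since $\hat\rho=\rho_0+L/N$, this defines the distributions $\bar R_j$.

### 2.3 Harmonics and their order

We work in the unfolded variables $X_j=F_0(x_j)$, on a product of disjoint compact subintervals of $(0,1)$. For a distribution $u$, let $\|u\|_{-r}$ be the supremum of $|u(\chi)|$ over test functions $\chi$ supported there with $\|\chi\|_{C^r}\le1$. For a sequence $u=(u_N)$, define

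$$
\operatorname{ord}u=\inf\{m:\ \|u_N\|_{-r}=O(N^m)\text{ for some }r\}.
$$

If $u$ depends on a further parameter, the bound must be uniform in it. We call $u$ *negligible* if $\operatorname{ord}u=-\infty$.

Differentiation does not increase the order. Neither does multiplication by a function that is bounded with all its derivatives. We shall often use the following rule: if $\operatorname{ord}u<\infty$ and $\operatorname{ord}u\le\max(m,\operatorname{ord}u-\delta)$ with $\delta>0$, then $\operatorname{ord}u\le m$.

Let $k=k(N)$ be a convergent sequence in $\mathbb R^n$, where $N$ may run along any subsequence. We write

$$
u^{(k)}=e^{-2\pi iNk\cdot X}u .
$$

We call $k$ *non-resonant* if $\operatorname{dist}(k_j,\mathbb Z)\ge N^{\delta-1}$ for some $j$ and some fixed $\delta>0$. Theorem 1 will be deduced from the following statement about $U=R_N/\prod_j\rho_0(x_j)$.

**Proposition 2.** *Assume (H1)–(H3). If $k$ is non-resonant, then $U^{(k)}$ is negligible. If $k\in\mathbb Z^n$, then $\operatorname{ord}\big(N^{\gamma|k|^2}U^{(k)}-A_k\big)\le-1$.*

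We also need an elementary bound. Let $u$ be holomorphic in $X_1$ for $0<\operatorname{Im}X_1\le\eta\le1$, with values in measures in the other variables. Let $\mathcal M(y)$ bound its total variation at height $y$. Extend $\chi$ by its Taylor polynomial of degree $r$ in $i\operatorname{Im}X_1$ and apply Stokes' formula. For $\tau\ge0$, the boundary value of $u$ satisfies

$$
\Big|\int\chi\,e^{i\tau X_1}u\Big|\le C_r\|\chi\|_{C^{r+1}}\Big(e^{-\tau\eta}\mathcal M(\eta)+\int_0^\eta y^re^{-\tau y}\mathcal M(y)\,dy\Big).\tag{2.9}
$$

## 3. Gaussian harmonics via the characteristic polynomial

In this section $V(x)=x^2/2$ on $\mathbb R$. We put $\omega(z)=\sqrt{1-z^2/4}$ and $\omega_j=\omega(x_j)$. Then $\rho_0=\omega/\pi$, $\Lambda=8\omega^3$ and $2\pi F_1=(1-\gamma)\psi$.

### 3.1 An exact differential equation

Let $p(z)=\prod_i(z-\lambda_i)$, $p_i(z)=p(z)/(z-\lambda_i)$ and $\Pi=\prod_{j\ge2}\hat\rho(x_j)$. For $x_1\notin\mathbb R$ define

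$$
H(z)=\mathbb E[p(z)\Pi],\qquad\sigma(z,x_1)=\mathbb E\Big[\frac\Pi N\sum_i\frac{p_i(z)}{x_1-\lambda_i}\Big].
$$

These are polynomials in $z$ whose coefficients are measures in $x_2,\dots,x_n$.

The polynomial $p_i$ does not depend on $\lambda_i$. Also $\sum_{i\ne j}p_i/(\lambda_i-\lambda_j)=p''/2$ and $\sum_i\lambda_ip_i=zp'-Np$. Integration by parts therefore gives

$$
\mathbb E\big[G\,(p''-Nzp'+N^2p)\big]+\gamma\,\mathbb E\sum_ip_i\,\partial_{\lambda_i}G=0.
$$

For $z$ away from $x_2,\dots,x_n$, set

$$
\mathcal Lf=f''-Nzf'+N^2f-\gamma\sum_{j\ge2}\partial_{x_j}\Big(\frac f{z-x_j}\Big).
$$

The choice $G=\Pi$ gives $\mathcal LH=0$. For $G=\Pi N^{-1}\sum_i(x_1-\lambda_i)^{-1}$ we have $\mathbb E[Gp]=(z-x_1)\sigma+H'/N$. Using the $z$-derivative of $\mathcal LH=0$, we obtain

$$
\mathcal L\big[(z-x_1)\sigma\big]-\gamma\,\partial_{x_1}\sigma=-H'+\frac\gamma N\sum_{j\ge2}\partial_{x_j}\Big(\frac H{(z-x_j)^2}\Big).\tag{3.1}
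$$

The boundary values $\sigma^\pm=\sigma(z,x_1\pm i0)$ solve (3.1). Their jump $\sigma^0=(\sigma^--\sigma^+)/2\pi i$ solves the same equation with zero right-hand side. The coefficient of $z^{N-1}$ in $\sigma^0$ is $R_N$. In $\sigma^\pm$ it is a boundary value $W^\pm$ of the Stieltjes transform of $R_N$ in its first variable.

Let $g(z)=\int\log(z-y)\rho_0(y)\,dy$. Appendix A shows that

$$
\mathbb E|p(z)|\le N^C|e^{Ng(z)}|\qquad(z\in\mathbb C).\tag{3.2}
$$

It follows that, in total variation in $x_2,\dots,x_n$,

$$
|H|\le N^C|e^{Ng}|,\qquad|H'|+|\operatorname{Im}x_1|\big(|\sigma|+|\partial_z\sigma|\big)\le\frac{N^C|e^{Ng}|}{1+|z|}.\tag{3.3}
$$

Indeed, $|p_i(z)|\le N|p(\operatorname{Re}z+i/N)|$ when $|\operatorname{Im}z|\le1/N$, and $\operatorname{Re}g$ is Lipschitz. With Cauchy's estimate this gives (3.3) on $[-2,2]$. The maximum principle extends it to $\mathbb C$, because $H'$ and $\sigma$ have degree at most $N-1$.

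### 3.2 Reduction to a first-order system

By the Schwarz–Christoffel formula, $F_0$ maps the upper half-plane conformally onto the complement of the half-strip $\{0\le\operatorname{Re}\le1,\ \operatorname{Im}\le0\}$. We can thus define $z=z(X_1,Y)$ for $Y\ge0$ by

$$
F_0(z)=X_1+iY .
$$

On this path $\partial_Yz=i\pi/\omega$ and $|z-x_1|\asymp Y(1+Y)^{-1/2}$. Also $|\omega(z)|\asymp|z-x_j|\asymp(1+Y)^{1/2}$ for $j\ge2$, and

$$
e^{Ng(z)}=(-1)^Ne^{N(z^2/4-1/2)}\,e^{-i\pi NX_1+\pi NY}.\tag{3.4}
$$

Choose one of $\sigma^0,\sigma^+,\sigma^-$, and call its leading coefficient $Z$. Multiply this solution and the right-hand side of its equation by $e^{-N(z^2/4-1/2)}$, and call the results $w$ and $\mathfrak s$. With primes denoting $\partial_z$, and $\partial_{X_1}$ taken at fixed $Y$, the equation becomes

$$
w''+\Big(N^2\omega^2+\frac N2\Big)w+\frac{(2+\gamma\omega_1/\omega)w'-\gamma\pi^{-1}\omega_1\partial_{X_1}w-\mathfrak s}{z-x_1}=\gamma\sum_{j\ge2}\partial_{x_j}\Big(\frac w{z-x_j}\Big).
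$$

Put $\Phi=2\pi Nk\cdot X-\pi NX_1$, and define $v=(v_1,v_2)$ by

$$
w=e^{i\Phi}(v_1+v_2),\qquad w'=-iN\omega\,e^{i\Phi}(v_1-v_2).
$$

Substitution gives

$$
\partial_Yv_1=\pi Nv_1+\frac{\mathcal T}Y,\qquad\partial_Yv_2=-\pi Nv_2-\frac{\mathcal T}Y,\tag{3.5}
$$

$$
\mathcal T=-B_1v_1+B_2v_2+\frac1N\Big(\mathcal D(v_1+v_2)+B_3e^{-i\Phi}\mathfrak s\Big).
$$

The coefficients are

$$
B_1=\frac{i\pi Y}\omega\Big(\frac{\omega'}{2\omega}+\frac1{z-x_1}+\Sigma\Big),\qquad
B_2=\frac{i\pi Y}\omega\Big(\frac{\omega'}{2\omega}+\frac{1+\gamma\omega_1/\omega}{z-x_1}-\Sigma\Big),
$$

$$
\Sigma=\frac i{4\omega}+\gamma\sum_{j=1}^n\frac{k_j\omega_j}{\omega\,(z-x_j)},\qquad B_3=-\frac{\pi Y}{2\omega^2(z-x_1)},
$$

$$
\mathcal Df=-\frac{\pi\gamma Y}{2\omega^2}\Big(\frac{\omega_1\partial_{X_1}f}{\pi(z-x_1)}+\sum_{j\ge2}\partial_{x_j}\frac f{z-x_j}\Big).
$$

Let

$$
\kappa_1=1+\gamma k_1,\qquad\kappa_2=1+\gamma(1-k_1).
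$$

Then $B_i-\kappa_i=O(\min(Y,1))$ for $i=1,2$, while $B_3$ and the coefficients of $\mathcal D$ are $O((1+Y)^{-1/2})$. The same bounds hold for all derivatives in $X$.

To remove the growth of the solution, put $t=2\pi NY$ and

$$
\mathcal G=\exp\int_0^Y\frac{\kappa_1-B_1}{Y'}\,dY',\qquad E=e^{t/2}(1+t)^{-\kappa_1}\mathcal G,\qquad y=v/E .
$$

The integral is elementary. Write $z=2\cos\phi$ with $\operatorname{Im}\phi\le0$, and $b_j(z)=\sin\frac{\phi-\vartheta_j}2\big/\sin\frac{\phi+\vartheta_j}2$. Then $(\log b_j)'=\omega_j/(\omega(z-x_j))$, and

$$
\frac{\mathcal G}{(2\pi Y)^{\kappa_1}}=\Big(\frac{\omega_1e^{i(\phi-\vartheta_1)}}{\omega}\Big)^{1/2}\frac{i}{2\omega_1(z-x_1)}\,\big(8i\omega_1^3b_1(z)\big)^{-\gamma k_1}\prod_{j\ge2}\Big(\frac{b_j(z)}{b_j(x_1)}\Big)^{-\gamma k_j}.
$$

The branches are fixed by $\mathcal G=1$ at $Y=0$. All $X$-derivatives of $\log\mathcal G$ are bounded. As $Y\to\infty$ we have $b_j\to e^{-i\vartheta_j}$, so $z\mathcal G/(2\pi Y)^{\kappa_1}$ tends to

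$$
\alpha_k=\frac{ie^{i\psi(x_1)/2}}{\sqrt{2\omega_1}}\,\big(8\omega_1^3e^{i\psi(x_1)}\big)^{-\gamma k_1}\prod_{j\ge2}d(x_1,x_j)^{\gamma k_j}e^{i\gamma k_j\nu_j}.\tag{3.6}
$$

The $\nu_j$ are real and do not depend on $k$. The arguments of the first two factors are determined by continuity from $x_1=0$, where the corresponding brackets are positive along the whole path.

### 3.3 The connection formula

Let $D=(v_1+v_2)|_{Y=0}$.

**Lemma 3.** *If $Z=W^\pm$, assume that $|k_1(1-k_1)|\ge cN^{\delta-1}$ for some $c,\delta>0$. If $Z=R_N$, no such assumption is needed. Then $\operatorname{ord}D<\infty$, and*

$$
\operatorname{ord}\Big((-1)^NN^{\kappa_1}Z^{(k)}-\frac{\Gamma(2+\gamma)}{\Gamma(\kappa_2)}\,\alpha_kD\Big)\le\operatorname{ord}D-1.\tag{3.7}
$$

*Proof.* All orders are taken uniformly in $Y\ge0$. At fixed $Y$, the functions $w$ and $w'$ attached to $\sigma^\pm$ are holomorphic in $X_1$ on one side of the real axis. Apply (2.9) with $\tau=0$ and $\eta=1/N$, using (3.3) and (3.4). This gives $\operatorname{ord}y<\infty$ in all three cases.

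*The source term.* Suppose $Z=W^\pm$, and let

$$
\tilde H=(1+Y)^{-1/2}E^{-1}e^{-i\Phi}e^{-N(z^2/4-1/2)}H .
$$

By (3.3), $\operatorname{ord}\tilde H<\infty$. Since $H$ does not depend on $x_1$, we may replace $\partial_z$ by $(\omega/\pi)\partial_{X_1}$ in $\mathcal LH=0$. The result has the form

$$
4\pi^2N^2k_1(1-k_1)\,\tilde H=N\,\mathcal D'\tilde H,
$$

where $\mathcal D'$ is a differential operator in $X$ whose coefficients are bounded with all their derivatives. Hence $\operatorname{ord}\tilde H\le\operatorname{ord}\tilde H-\delta$, and $\tilde H$ is negligible.

Put $\tilde{\mathfrak s}=E^{-1}e^{-i\Phi}\mathfrak s$. Expressing $H'$ through $\partial_{X_1}$ in the same way shows that $(1+Y)^{-1}\tilde{\mathfrak s}$ is negligible. Also $\operatorname{ord}\tilde{\mathfrak s}<\infty$ by (3.3). A geometric mean of these two bounds shows that $(1+Y)^{-1/4}\tilde{\mathfrak s}$ is negligible. For $Z=R_N$ we simply have $\mathfrak s=0$.

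*Comparison with Kummer's equation.* In the variable $t$, the system (3.5) reads

$$
\begin{aligned}
\dot y_1&=\frac{\kappa_1y_1}{1+t}-\frac{\kappa_1y_1-\kappa_2y_2-f}t,\\
\dot y_2&=-y_2+\frac{\kappa_1y_2}{1+t}+\frac{\kappa_1y_1-\kappa_2y_2-f}t+\tilde f,
\end{aligned}\tag{3.8}
$$

with

$$
f=(B_2-\kappa_2)y_2+\frac{E^{-1}\mathcal D\big(E(y_1+y_2)\big)+B_3\tilde{\mathfrak s}}N,\qquad\tilde f=\frac{(B_1-\kappa_1)(y_1+y_2)}t .
$$

Take $m>\operatorname{ord}y$, and work in a norm $\|\cdot\|_{-r}$ with $r$ large. For $t\ge1$ the second equation gives $\dot y_2+y_2=O(N^m/t)$. Hence $y_2=O(N^m/(1+t))$. The bounds on the coefficients now give

$$
\|f\|_{-r}+\|\tilde f\|_{-r}\le CN^{m-1}(1+t/N)^{-1/4}.
$$

By Lemma 7 of Appendix B,

$$
\sup_t\|y-\varphi D\|_{-r}\le CN^{m-1}\log N,
$$

where $\varphi(t)\in\mathbb C^2$ is bounded and $\varphi_1+\varphi_2\to\Gamma(2+\gamma)/\Gamma(\kappa_2)$ as $t\to\infty$. So $\operatorname{ord}(y-\varphi D)\le\operatorname{ord}y-1$, and therefore $\operatorname{ord}y\le\operatorname{ord}D$.

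Finally, let $Y\to\infty$ at fixed $N$. The chosen solution behaves like $Zz^{N-1}$. By (3.4) and (3.6), $y_1+y_2$ tends to $(-1)^NN^{\kappa_1}Z^{(k)}/\alpha_k$. This proves (3.7). ∎

### 3.4 The recursion between harmonics

We now pass through the lower half-plane. Complex conjugation of the coefficients exchanges $\sigma^+$ and $\sigma^-$ and fixes $\sigma^0$. Apply Lemma 3 to the conjugate solution with

$$
k^*=(1-k_1,-k_2,\dots,-k_n).
$$

This changes $\Phi$ to $-\Phi$ and $D$ to $\bar D$, and it exchanges $\kappa_1$ and $\kappa_2$. Conjugating back, with $e_1=(1,0,\dots,0)$, we get

$$
\operatorname{ord}\Big((-1)^NN^{\kappa_2}Z^{(k-e_1)}-\frac{\Gamma(2+\gamma)}{\Gamma(\kappa_1)}\,\overline{\alpha_{k^*}}\,D\Big)\le\operatorname{ord}D-1 .
$$

Suppose $k_1\ge0$. The factor multiplying $D$ is then bounded away from zero, so $D$ has the same order as $N^{\kappa_2}Z^{(k-e_1)}$. We can thus eliminate $D$ from (3.7). Under the hypothesis of Lemma 3, this gives

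$$
\boxed{\ \operatorname{ord}\Big(N^{\gamma(2k_1-1)}Z^{(k)}-\mu_k\,Z^{(k-e_1)}\Big)\le\operatorname{ord}Z^{(k-e_1)}-1,\ }\tag{3.9}
$$

where, by (3.6),

$$
\mu_k=\frac{\Gamma(\kappa_1)\,\alpha_k}{\Gamma(\kappa_2)\,\overline{\alpha_{k^*}}}
=-\frac{\Gamma(1+\gamma k_1)}{\Gamma(1+\gamma-\gamma k_1)}\,\frac{e^{2\pi iF_1(x_1)}}{\Lambda(x_1)^{\gamma(2k_1-1)}}\prod_{j\ge2}d(x_1,x_j)^{2\gamma k_j}.
$$

*Proof of Proposition 2 for the Gaussian weight.* Let $k$ be non-resonant. By relabelling, conjugating and splitting the sequence, we may assume that $k_1$ is a non-resonant coordinate lying in $(l,l+1)$, for a fixed integer $l\ge0$.

First let $l=0$. The Stieltjes transform is bounded by $1/|\operatorname{Im}x_1|$. By (2.9), $(W^+)^{(k-e_1)}$ and $(W^-)^{(k)}$ are negligible. By (3.9), so is $(W^+)^{(k)}$. Since $R_N=(W^--W^+)/2\pi i$, we conclude that $R_N^{(k)}$ is negligible. Induction on $l$, using (3.9) with $Z=R_N$, covers all non-resonant $k$.

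For $k\in\mathbb Z^n$ we use induction on $\sum_j|k_j|$. The case $k=0$ follows from (2.8). Otherwise we may assume $k_1\ge1$. Then $A_k=\mu_kA_{k-e_1}$ and $|k|^2=|k-e_1|^2+2k_1-1$, so (3.9) gives the inductive step. ∎

## 4. General potentials via interpolation

### 4.1 Evolution of a harmonic

Fix the sequence $k$, and unfold with the function $F_{0,s}$ of $\mathbb P_s$. The distribution $u_s:=U^{(k)}$ of $\mathbb P_s$ is $\chi\mapsto\mathbb E_sT(\chi)$, where

$$
T(\chi)=\int\chi(X)\,e^{-2\pi iNk\cdot X}\prod_j\hat\rho(dx_j),\qquad X_j=F_{0,s}(x_j).
$$

Write $u[G]$ for the distribution $\chi\mapsto\mathbb E_s[T(\chi)G]$. All orders in this subsection are uniform in $s$.

Let $\langle\cdot\rangle_k$ be the Gaussian expectation, defined on polynomials by Wick's rule, under which $L$ has covariance $\gamma\int\ell(f)f_1'$ and complex mean

$$
\langle L(f)\rangle_k=\mathfrak m(f)-2\pi i\gamma\sum_jk_j\ell_{x_j}(f).
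$$

**Lemma 4.** *For $G=L(f_1)\cdots L(f_m)$,*

$$
\operatorname{ord}\big(u[G]-\langle G\rangle_k\,u\big)\le\operatorname{ord}u-1 .
$$

*The underlying estimates are uniform over the $f_i$ in the unit ball of $C^r(I)$, for $r$ large enough.*

*Proof.* By (2.6),

$$
N^{-1}\partial_hT(\chi)=T\Big(\sum_j\ell_{x_j}(f)\big(-2\pi ik_j+N^{-1}\partial_{X_j}\big)\chi\Big).
$$

Applying (2.7) to the observable $T(\chi)G$ therefore gives

$$
u[L(f)G]=\langle L(f)\rangle_k\,u[G]+\gamma\sum_{i=1}^m\Big(\int\ell(f)f_i'\Big)\,u\Big[\prod_{l\ne i}L(f_l)\Big]+\frac{\mathcal R}N.\tag{4.1}
$$

Up to a negligible term, $\mathcal R$ is a combination of distributions $u[G']$, with $G'$ of degree at most $m+2$, and of first derivatives of $u[G]$.

Let $o_m$ be the order of $u[G]$ in degree $m$, uniformly in the $f_i$ as in the statement. Let $o=\sup_mo_m$. By (2.8), $o\le0$. Induction on $m$ in (4.1) gives $o_m\le\max(o_0,o-1)$, so $o=o_0$. Hence (4.1) is Wick's recursion up to errors of order at most $o_0-1$. ∎

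From now on a dot denotes $\partial_s$. Differentiating (H2) in $s$ and integrating in $x$ gives $\dot V=2\,\mathrm{p.v.}\!\int\dot F_0(y)\,dy/(x-y)+\text{const}$. Thus

$$
\dot F_0=\ell(\dot V).\tag{4.2}
$$

Let $h$ be the field (2.6) attached to $f=\dot V$. Then $\dot F_0=h\rho_0$, so $\partial_sT=\partial_hT$. The field $h$ is holomorphic near $[-2,2]$. It vanishes at $\pm2$, because $\dot F_0=O((4-x^2)^{3/2})$.

We have $\partial_s\mathbb E_sT=\mathbb E_s\partial_sT-(N/\gamma)\operatorname{Cov}_s(T,L(\dot V))$. By (2.7), the two transport terms cancel, and

$$
\partial_s\mathbb E_sT=-\gamma^{-1}\operatorname{Cov}_s(T,Q_h)+O(e^{-cN}).\tag{4.3}
$$

Section 2.2 gives $\mathbb E_sQ_h=\langle Q_h\rangle_0+O(N^{-1+\varepsilon})$. By Lemma 4,

$$
\operatorname{ord}(\partial_su-\Theta u)\le\operatorname{ord}u-1,\tag{4.4}
$$

where $\Theta=-\gamma^{-1}(\langle Q_h\rangle_k-\langle Q_h\rangle_0)$. Explicitly, with $\tilde h(x)=(\gamma-1)h'(x)+2\mathfrak m(h[x,\cdot])$,

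$$
\Theta=2\pi i\sum_jk_j\ell_{x_j}(\tilde h)+4\pi^2\gamma\sum_{i,j}k_ik_j\,(\ell_{x_i}\otimes\ell_{x_j})(h[\cdot,\cdot]).
$$

We integrate $\Theta$ in $s$ at fixed $X$, that is, along $\dot x_j=-h(x_j)$.

*The quadratic part.* For $f_z(x)=1/(z-x)$ we have $f_z[x,x']=f_z(x)f_z(x')$ and

$$
\ell_x(f_z)=\frac{\sqrt{4-x^2}}{2\pi(z-x)\sqrt{z^2-4}}.
$$

Cauchy's formula for $h$ then gives

$$
4\pi^2(\ell_x\otimes\ell_{x'})(h[\cdot,\cdot])=\frac{\sqrt{(4-x^2)(4-x'^2)}}{2\pi i}\oint\frac{h(z)\,dz}{(z-x)(z-x')(z^2-4)}.
$$

There are no residues at $\pm2$. For $x\ne x'$ the value is

$$
-\frac{\sqrt{(4-x^2)(4-x'^2)}}{x-x'}\Big(\frac{h(x)}{4-x^2}-\frac{h(x')}{4-x'^2}\Big)=\frac{d}{ds}\log d(x,x').
$$

For $x=x'$ it is $-h'(x)-2xh(x)/(4-x^2)$. Since $\dot\rho_0=(h\rho_0)'$, this equals $-\frac d{ds}\log\Lambda(x)$.

*The linear part.* Let $\chi$ be a smooth function of one variable with $\chi'$ compactly supported in $(0,1)$. The derivation of (4.3) also applies to $T=L(\chi\circ F_{0,s})$, because its centring does not depend on $s$. Integrate over $s$ and let $N\to\infty$ with $V$ held fixed. By Section 2.2,

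$$
\mathbb E_sT\to-\int F_{1,s}\,\chi'\,dX,\qquad\gamma^{-1}\operatorname{Cov}_s(T,Q_h)\to\int\ell(\tilde h)\,\chi'\,dX .
$$

Hence $\int_0^1\ell(\tilde h)\,ds$ is the increment of $F_1$ at fixed $X$.

Together these computations give $\exp\int_0^1\Theta\,ds=\mathcal A_k|_{s=1}/\mathcal A_k|_{s=0}$. Using the integrating factor in (4.4), we get

$$
\operatorname{ord}\Big(u_s-e^{\int_0^s\Theta}u_0\Big)\le\operatorname{ord}u-1 .
$$

So $\operatorname{ord}u=\operatorname{ord}u_0$. The Gaussian case now implies Proposition 2 for $\mathbb P_1$. It holds for (2.1) as well, since exponentially small changes in total variation are negligible. ∎

### 4.2 High frequencies

Choose a smooth cutoff $\chi(x)$ equal to $1$ near $J$, supported in a slightly larger product of disjoint bulk intervals. Put

$$
\widehat U(\tau)=\int\chi\,U\,e^{-i\tau\cdot X}dX .
$$

**Lemma 5.** *There are $c,C>0$ such that, for every $r$ and every $|\tau|\ge1$,*

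$$
|\widehat U(\tau)|\le C_rN^C\big(e^{-c|\tau|(\log N)/N}+|\tau|^{-r}\big).
$$

*Proof.* By (2.9) and symmetry, it suffices to continue $R_N$ holomorphically in $x_1$ to $|\operatorname{Im}x_1|\le c(\log N)/N$, with a bound $N^C$ in $L^1(dx_2\cdots dx_n)$.

Fix a point $x_0$ in the first interval and a bump function $\varrho$ equal to $1$ near $0$, with small support. Let

$$
h(\lambda)=\frac1m\sum_{l=1}^m\varrho\big(2^l(\lambda-x_0)\big),\qquad2^m\asymp N^{1/20}.
$$

Then $h=1$ on an interval $I_0$ around $x_0$ of length $\asymp N^{-1/20}$, and $h=0$ near $x_2,\dots,x_n$. The $\dot H^{1/2}$ inner product of the terms $l$ and $l'$ decays geometrically in $|l-l'|$. Hence

$$
\iint h[x,x']^2\,dx\,dx'+\int h^2\le\frac C{\log N}.
$$

For $x_1\in I_0$, change variables by $\lambda\mapsto\lambda+\eta h(\lambda)$. This expresses $R_N(x_1+\eta,x_2,\dots,x_n)$ as the integral defining $R_N(x)$, with the extra factor

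$$
\prod_i(1+\eta h'(\lambda_i))\prod_{i<j}(1+\eta h[\lambda_i,\lambda_j])^\beta\,e^{-\frac{\beta N}2\sum_i(V(\lambda_i+\eta h(\lambda_i))-V(\lambda_i))}.
$$

This factor is holomorphic for $|\eta|<cN^{-1/20}$. For imaginary $\eta$ its modulus is at most $e^{C|\eta|^2\mathcal E}$, where

$$
\mathcal E=\sum_{i,j}h[\lambda_i,\lambda_j]^2+N\sum_ih(\lambda_i)^2 .
$$

The function $h[\cdot,\cdot]^2$ has Lipschitz constant $O(N^{3/20})$. By (H3) and (2.5) with $t=N^{-1/4}$, we have $\mathcal E\le CN^2/\log N$ outside an event of probability $Ce^{-cN}$. On that event we still have $\mathcal E\le CN^{2+1/10}$.

For imaginary $\eta$ with $|\eta|\le(\log N)/N$, the continuation therefore has $L^1$ norm at most $N^C$ over $x_1\in I_0$ and the other variables. Cover the first interval by $O(N^{1/20})$ such intervals $I_0$, and apply the mean value inequality in $x_1$. ∎

### 4.3 The pointwise expansion

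*Proof of Theorem 1.* Define

$$
a_{k,N}=\frac{N^{\gamma|k|^2}}{(2\pi)^n}\int_{[-\pi N,\pi N]^n}\widehat U(2\pi Nk+\tau)\,e^{i\tau\cdot X}d\tau .
$$

By Lemma 5 and Fourier inversion,

$$
\chi U=\sum_{k\in\mathbb Z^n}N^{-\gamma|k|^2}a_{k,N}\,e^{2\pi iNk\cdot X}.
$$

For any $A$, the terms with $|k|>K'$ contribute $O(N^{-A})$ once $K'$ is large enough.

Fix $k$ and $\delta>0$. For every $A$,

$$
\sup_{N^\delta\le|\tau|_\infty\le\pi N}|\widehat U(2\pi Nk+\tau)|=O(N^{-A}).\tag{4.5}
$$

Otherwise we could extract a convergent non-resonant sequence that contradicts Proposition 2. The same argument makes (4.5) uniform in $V$.

Next fix $\varepsilon>0$, and apply Proposition 2 to the test function $\chi e^{-i\tau\cdot X}$. There is an $r$, independent of $\delta$, such that for $|\tau|_\infty\le N^\delta$,

$$
N^{\gamma|k|^2}\widehat U(2\pi Nk+\tau)=\int\chi A_ke^{-i\tau\cdot X}dX+O(N^{-1+\varepsilon+r\delta}).
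$$

Taking $\delta$ small gives (2.4) in any prescribed derivative norm. In particular each $a_{k,N}$ is bounded, and (2.2) follows.

The same argument gives (2.3) from the expansion of Section 2.2, provided the $\bar R_j$ are smooth. We prove this by induction on $j$.

Hold $V$ fixed, work with $\mathbb P_1$, and for large $\tau$ take $N=\lfloor|\tau|_\infty^{1/\delta}\rfloor$. Test the expansion through order $j$ against the function that defines $\widehat U(\tau)$. The left side decays rapidly in $\tau$ by (4.5), and the lower coefficients do so by induction. So the Fourier transform of $\chi\bar R_j/\prod_i\rho_0(x_i)$ is

$$
O(N^{-1/2}|\tau|^r)=O(|\tau|^{r-1/(2\delta)}),
$$

with $r$ independent of $\delta$. Since $\delta$ is arbitrary, $\bar R_j$ is smooth, with bounds uniform in $V$. ∎

## 5. Pointwise corrections to the Marčenko–Pastur law

In the normalization of [1, Section 4], the β-Wishart ensemble has joint density proportional to

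$$
\prod_{i<j}|\lambda_i-\lambda_j|^\beta\prod_i\lambda_i^{\frac\beta2(M-N+1)-1}e^{-\beta M\lambda_i/2},\qquad\lambda_i>0 .
$$

Put $q=N/M$, $a=(1-\sqrt q)^2$, $b=(1+\sqrt q)^2$ and $\Delta(x)=(x-a)(b-x)$. Let

$$
\rho_{\rm MP}(x)=\frac{\sqrt{\Delta(x)}}{2\pi qx},\qquad
\Psi_N(x)=2\pi N\int_a^x\rho_{\rm MP}+\Big(1-\frac2\beta\Big)\arcsin\frac{x-1-q}{2\sqrt q}.
$$

Let $\rho_j$ be the smoothed coefficients of Section 2.2 for this ensemble, and set $\bar\rho_N=\sum_{j\le1+2/\beta}N^{-j}\rho_j$.

**Corollary 6.** *Fix $\beta>0$ and $\varepsilon>0$, and let $q$ stay in a compact subset of $(0,1)$. Uniformly for $a+\varepsilon\le x\le b-\varepsilon$,*

$$
\boxed{\ \rho_N=\bar\rho_N+2\rho_{\rm MP}\!\!\sum_{\substack{k\ge1\\k^2<1+\beta/2}}\!\!(-1)^kc_k\Big(\frac{\sqrt q\,x}{M\Delta^{3/2}}\Big)^{2k^2/\beta}\cos(k\Psi_N)+O\big(N^{-1-2/\beta+\varepsilon}\big),\ }
$$

*and*

$$
\bar\rho_N=\rho_{\rm MP}+\frac{1-2/\beta}{2\pi N\sqrt\Delta}+O(N^{-2}).
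$$

*For an integer $m\ge1$, the difference $\rho_N-\sum_{j\le m}N^{-j}\rho_j$ is $o(N^{-m})$, uniformly on a given bulk interval of positive length, if and only if $m<2/\beta$.*

*Proof.* The ensemble is (2.1) with

$$
V(\lambda)=\frac\lambda q-\Big(\frac1q-1\Big)\log\lambda+\frac{\gamma-1}N\log\lambda .
$$

Its equilibrium measure is a Marčenko–Pastur law with parameters shifted by $O(1/N)$. After an affine rescaling, (H1)–(H2) hold with $S$ proportional to $1/\lambda$.

For (H3) we use the bidiagonal model of [9]. For any fixed $\delta>0$, outside an event of exponentially small probability, its entries lie within $\delta$ of $\sqrt{(M-i+1)/M}$ on the diagonal and of $\sqrt{(N-i)/M}$ next to it. By diagonal dominance, the deterministic matrix with these entries has its singular values in $[1-\sqrt q,1+\sqrt q]$. This gives (H3).

Identity (4.2) remains valid when the edges move, since $\dot F_0$ is then still $\sqrt\Delta$ times a smooth function. The last term of $V$ therefore adds $(\gamma-1)\ell(\log\lambda)+O(1/N)$ to $NF_0$. This cancels the term $(\gamma-1)\ell(\log S)$ in $F_1$. Hence

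$$
2\pi(NF_0+F_1)=\Psi_N+O(1/N),
$$

and the same holds for the derivatives. Also $N\Lambda=M\Delta^{3/2}(\sqrt q\,x)^{-1}(1+O(1/N))$. Both formulas now follow from Theorem 1 with $n=1$.

The last assertion holds because $c_1=\Gamma(1+2/\beta)\ne0$, so the first harmonic has exact order $N^{-2/\beta}$. ∎

The $1/N$ term of $\bar\rho_N$ is the correction found in [1]. It is the leading pointwise correction exactly when $\beta<2$. For $\beta>2$ the oscillation dominates. A smoothed expansion through order $1/N^2$ is pointwise correct exactly when $\beta<1$.

## 6. Conclusions

For every fixed $\beta>0$ and every regular analytic one-cut potential, we have described the bulk density and the correlation functions at separated bulk points without any smoothing. The smooth part is known to all orders. Each oscillating amplitude is given by (2.4), up to $O(N^{-1+\varepsilon})$.

The constants $c_k$ do not depend on the potential, and they reflect the arithmetic of β. For irrational β none of them vanishes. If $\beta/2=P/Q$ in lowest terms, then $c_k\ne0$ exactly for $k\le P$.

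We have not treated hard edges, such as the square Wishart case $q=1$, nor points that approach an edge or one another. Our estimates are also not uniform as $\beta\to0$. It would be interesting to follow the harmonics into the regime $\beta=2c/M$ of [1].

## Appendix A. Derivation of (3.2)

By [9], the numbers $\sqrt N\lambda_i$ are the eigenvalues of a tridiagonal matrix with independent entries. The diagonal entries are centred with variance $\gamma$. The squared off-diagonal entries have mean $m$ and variance $\gamma m$, for $1\le m<N$.

Let $D_m(\zeta)$ be the characteristic polynomial of the first $m\times m$ block. Put $P_m=\mathbb E|D_m|^2$ and $C_m=\mathbb E[D_m\bar D_{m-1}]$. The three-term recurrence gives

$$
P_{m+1}=(|\zeta|^2+\gamma)P_m+(m^2+\gamma m)P_{m-1}-2m\operatorname{Re}(\zeta C_m),\qquad C_{m+1}=\zeta P_m-m\bar C_m .
$$

Consider the formal series $\mathcal P=\sum P_mt^m/m!$ and $\mathcal C=\sum C_{m+1}t^m/m!$. They satisfy

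$$
\mathcal C=\frac{\zeta-t\bar\zeta}{1-t^2}\,\mathcal P,\qquad(1-t^2)\mathcal P'=\big(|\zeta|^2+t+\gamma(1+t)\big)\mathcal P-2t\operatorname{Re}(\zeta\mathcal C).
$$

So $\mathcal P$ is $(1-t)^{-\gamma}$ times its value at $\gamma=0$, where $D_m$ is the Hermite polynomial $\mathrm{He}_m$ (compare [21]). It follows that

$$
\mathbb E|p(z)|^2\le CN^\gamma\,\frac{N!}{N^N}\,\max_{m\le N}\frac{|\mathrm{He}_m(\sqrt Nz)|^2}{m!}.
$$

Cramér's inequality states that $|\mathrm{He}_m(x)|^2\le Cm!\,e^{x^2/2}$ for real $x$. Since $\operatorname{Re}g(x)=x^2/4-1/2$ on $[-2,2]$, the maximum above is at most $Ce^N|e^{Ng(z)}|^2$ there. By the maximum principle this bound holds on all of $\mathbb C$. Stirling's formula now gives (3.2).

## Appendix B. The model system

**Lemma 7.** *Let $\kappa_1,\kappa_2$ be real and bounded, with $\kappa:=\kappa_1+\kappa_2=2+\gamma$. Let $y$ be a bounded continuous function on $[0,\infty)$, with components in a normed space, that solves (3.8) for $t>0$. Suppose $\|f\|+\|\tilde f\|\le\epsilon(t)$ with $\epsilon$ nonincreasing, and put $D=y_1(0)+y_2(0)$. Then*

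$$
\sup_t\|y-\varphi D\|\le C\Big(\epsilon(0)+\int_0^\infty\frac{\epsilon(t)\,dt}{1+t}\Big).
$$

*Here $\varphi$ is a $\mathbb C^2$-valued function depending only on $\kappa_1,\kappa_2$, with $|\varphi|\le C$ and $\varphi_1+\varphi_2\to\Gamma(\kappa)/\Gamma(\kappa_2)$ as $t\to\infty$.*

*Proof.* Put $u_\pm=e^{t/2}(1+t)^{-\kappa_1}(y_1\pm y_2)$. When $f=\tilde f=0$, the system becomes

$$
u_+'=\frac{u_-}2,\qquad u_-'=\frac{u_+}2-\frac{(\kappa_1-\kappa_2)u_++\kappa u_-}t .
$$

It has the solution $u_+=e^{-t/2}\,{}_1F_1(\kappa_2;\kappa;t)$, which defines $\varphi$. The stated limit is the standard asymptotic formula for Kummer's function. Subtracting $\varphi D$, we may assume $D=0$.

Fix $T\ge1$. On $[0,T]$, including the forcing terms,

$$
\|(t^\kappa u_-)'\|\le C_T\,t^{\kappa-1}\big(\|u_+\|+\epsilon(0)\big),\qquad\|u_+'\|\le\|u_-\|+C_T\,\epsilon(0).
$$

The first inequality gives $\|u_-(t)\|\le C_T\big(\sup_{[0,t]}\|u_+\|+\epsilon(0)\big)$. Gronwall's lemma then gives $\|y\|\le C_T\,\epsilon(0)$ on $[0,T]$.

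For $t\ge T$ the system has the form

$$
y_1'=O(t^{-2})y_1+O(t^{-1})y_2+f/t,\qquad y_2'=-y_2+O(t^{-1})y+O(\epsilon).
$$

Let $m_t=\sup_{[T,t]}\|y\|$. The second equation gives

$$
\|y_2(t)\|\le e^{T-t}\|y(T)\|+\frac{Cm_t}t+C\int_T^te^{t'-t}\epsilon(t')\,dt' .
$$

Inserting this into the first equation and integrating, we obtain

$$
m_t\le C\|y(T)\|+\frac{Cm_t}T+C\epsilon(0)+C\int_T^\infty\frac{\epsilon(t')}{t'}\,dt' ,
$$

with $C$ independent of $T$. Choosing $T\ge2C$ proves the estimate. The same bound with $\epsilon=0$ shows that $\varphi$ is uniformly bounded. ∎
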